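# A Map of Prudence in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is *prudent* if it learns every language that it ever conjectures. Explanatory and vacillatory learners can be replaced by prudent ones, but the known proofs are non-constructive, and Jain, Stephan and Ye left open whether the replacement can be computed. We show that it can, while preserving any bound on the number of final grammars and any finite bound on the number of errors.

We also determine exactly when prudence reduces learning power. This happens for vacillatory learning with at least two final grammars and an unbounded finite number of errors, and for behaviorally correct learning as soon as one error is allowed. We obtain all inclusions among these criteria, with and without prudence. The main tool is a way of poisoning conjectures that leaves only finitely many poisoned sets in each segment of the space of languages.

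## 1 Introduction

In *inductive inference*, an algorithm reads an endless list of the members of an unknown language and keeps proposing grammars for it. Consider, for example, a learner which starts by guessing $\mathbb N$ and afterwards always guesses the set of numbers it has seen. It identifies every finite language. Its first guess, however, names a language which it would never identify. Osherson, Stob and Weinstein [OSW82] call a learner *prudent* if this does not happen. Their motivation was language acquisition: any grammar that a child may settle on should be learnable by the next child. Prudence is also a form of proper learning, since the learner must succeed on its entire hypothesis space.

Whether prudence is a restriction may depend on the criterion of success. *Explanatory* learning [Gol67] asks for convergence to one correct grammar. *Vacillatory* learning, $\mathbf{Fex}^a_b$, allows the learner to alternate in the limit between at most $b$ grammars, each with at most $a$ errors [Cas99]. Either bound may be $*$, meaning "finitely many", and $\mathbf{Fex}^0_1$ is explanatory learning. *Behaviorally correct* learning, $\mathbf{Bc}^a$, only asks that almost all conjectures have at most $a$ errors [CL82, OW82].

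Fulk [Ful90] proved that prudence does not restrict $\mathbf{Fex}^0_1$, and Jain and Sharma [JS95] proved the same for $\mathbf{Fex}^0_*$. Both proofs choose between different constructions according to the class being learned, so they give no algorithm for finding the prudent learner. The result for $\mathbf{Bc}^0$ was stated by Kurtz and Royer [KR88]. Jain, Stephan and Ye [JSY09] reported a gap in that argument and gave a proof which computes the prudent learner from the original one. They left open whether this is possible for explanatory and vacillatory learning.

We answer both parts of their question positively in Theorem 8. We then settle the effect of prudence on every criterion above, as shown in Table 1. To our knowledge, no such classification was known. (We were unable to compare with the full text of [KR88], and claim no priority for any individual case with errors that may be treated there.)

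| Criterion | Is prudence a restriction? | Is the prudent learner computable from the given one? |
|---|---|---|
| $\mathbf{Fex}^0_1$ and $\mathbf{Fex}^0_*$ | no [Ful90, JS95] | yes (Theorem 8) |
| $\mathbf{Fex}^a_b$, $a$ finite, any $b$ | no (Theorem 8) | yes (Theorem 8) |
| $\mathbf{Fex}^*_1$ | no (Theorem 8) | yes (Theorem 8) |
| $\mathbf{Fex}^*_b$, $b\ge2$ | yes (Theorem 9) | need not exist |
| $\mathbf{Bc}^0$ | no [JSY09] | yes [JSY09] |
| $\mathbf{Bc}^a$, $a\ge1$ | yes (Theorem 10) | need not exist |

*Table 1. The effect of prudence.*

The two losses of power behave differently. For vacillatory learning, prudence can be regained by passing to behaviorally correct learning, at no extra cost in errors (Theorems 11 and 12). For $\mathbf{Bc}^1$, not even an unbounded finite number of errors makes up for it. Corollary 13 gives the complete map of inclusions.

### 1.1 Techniques

We build on two devices which Kötzing and Palenta [KP14] use to study decisive learning. The first is *poisoning* (see also [CK10]). A conjecture imitates that of a given learner for as long as the underlying data look like a locking sequence, and is diverted to a harmless set otherwise. The second, which originates in [BCM+08], divides sets into *segments* according to their least missing number, or *ID*. In [KP14], conjectures are kept inside the segment of the data, and each segment holds only finitely many languages to be learned.

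For prudence, a poisoned conjecture is harmless only if it can be learned together with the given class. The difficulty is to find such sets without knowing the class. We therefore take the segments from the given learner itself, and make the poisoning respect them by a priority rule: conjecture number $j$ may grow only to finite sets which are certified to avoid the segments $0,\dots,j$, other than its own. It is poisoned by stopping its enumeration. Each segment then receives only finitely many poisoned sets, and these can be learned as exceptions. IDs in the original sense give the separation in Theorem 9.

Our description of segments by warnings is related to the characterization of de Jongh and Kanazawa [dJK96]. Conjectures controlled by least stabilizing sequences also occur in [Ful90, JS08].

## 2 Mathematical Preliminaries

We fix an acceptable numbering $\varphi$ and let $W_e=\mathrm{dom}(\varphi_e)$. A *language* is a computably enumerable (c.e.) subset of $\mathbb N$. For a c.e. set $A$, we write $A^t$ for the finite part enumerated within $t$ steps. Finite sets are coded canonically, and $\mathrm{ind}$ is a computable function with $W_{\mathrm{ind}(D)}=D$. Tuples are coded bijectively by $\langle\cdot\rangle$. We use the S-m-n Theorem without mention.

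We abbreviate $X\cap[0,k)$ by $X{\restriction}k$. We write $X=^aY$ if the symmetric difference of $X$ and $Y$ has at most $a$ elements, where "at most $*$" means "finitely many". By convention, $n<*$ for all $n\in\mathbb N$, and $2*=*$.

A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which every element of $L$ occurs. Its prefix of length $t$ is $T[t]$. The set of finite sequences over $X\cup\{\#\}$ is $\mathrm{Seq}(X)$, concatenation is $\diamond$, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$.

### 2.1 Learning Criteria

A *learner* is a partial computable function $h$ from finite sequences to indices. Let $a\in\mathbb N\cup\{*\}$ and $b\in\{1,2,\dots\}\cup\{*\}$. To learn $L$, the learner must be defined on $\mathrm{Seq}(L)$ and satisfy the following on every text $T$ for $L$.

- For $\mathbf{Bc}^a$: we have $W_{h(T[t])}=^aL$ for almost all $t$.
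- For $\mathbf{Fex}^a_b$: in addition, some set of at most $b$ indices contains $h(T[t])$ for almost all $t$.

These are the *criteria* of this paper. A learner $h$ is *$I$-prudent* if it $I$-learns $W_{h(\sigma)}$ whenever $h(\sigma)$ is defined. We write $[I]$ for the collection of classes that are $I$-learned by a single learner, and $[\mathbf{Prud}\,I]$ for those that are $I$-learned by an $I$-prudent learner.

The next theorem collects the published results we need. It is used only in Section 6.

**Theorem 1** ([CL82, Cas99] for 1–3; [JSY09] for 4).

1. $[\mathbf{Fex}^a_b]\subseteq[\mathbf{Fex}^c_d]$ iff $a\le c$ and $b\le d$.
2. $[\mathbf{Fex}^a_b]\subseteq[\mathbf{Bc}^c]$ iff $a\le2c$.
3. $[\mathbf{Bc}^a]\subseteq[\mathbf{Bc}^c]$ iff $a\le c$, and $[\mathbf{Bc}^0]\not\subseteq[\mathbf{Fex}^*_*]$.
4. $[\mathbf{Bc}^0]=[\mathbf{Prud\,Bc}^0]$.

Learners can be made total by delaying them, as in [KP14]. Let $h_e(\sigma)=\varphi_e(\sigma')$ for the longest prefix $\sigma'$ of $\sigma$ on which $\varphi_e$ halts within $|\sigma|$ steps, and let $h_e(\sigma)=\mathrm{ind}(\emptyset)$ if there is none. Under each criterion, the total learner $h_e$ learns whatever $\varphi_e$ learns. If $\varphi_e$ is $I$-prudent, then $h_e$ $I$-learns every nonempty set which it conjectures.

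We need two forms of the locking sequence lemma [BB75, Cas99].

**Lemma 2.** Let $h$ be a total learner.

1. Suppose that $h$ $\mathbf{Fex}^a_b$-learns $L$, and let $\sigma\in\mathrm{Seq}(L)$. There are an extension $\sigma'\in\mathrm{Seq}(L)$ of $\sigma$ and a set $S$ of at most $b$ indices such that $W_v=^aL$ for all $v\in S$, and $h(\sigma'\diamond\tau)\in S$ for all $\tau\in\mathrm{Seq}(L)$.
2. Suppose that $h$ $\mathbf{Bc}^*$-learns an infinite language $L$. There is a finite $G\subseteq L$ such that $h$ $\mathbf{Bc}^*$-learns no finite $D$ with $G\subseteq D\subseteq L$.

*Proof.* For 1, list the countably many sets of at most $b$ indices of $a$-variants of $L$, each infinitely often. Suppose that the statement fails. Starting from $\sigma$, we alternately extend the sequence within $\mathrm{Seq}(L)$ so that the conjecture lies outside the next listed set, and append the next entry of a fixed text for $L$. This gives a text for $L$ on which $h$ fails.

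For 2, the same argument applies to the single set of all indices of finite variants of $L$. It gives $\sigma'\in\mathrm{Seq}(L)$ such that $W_{h(\sigma'\diamond\tau)}$ is infinite for all $\tau\in\mathrm{Seq}(L)$. Take $G=\mathrm{content}(\sigma')$. ∎

## 3 Segments and Poisoning

This section provides a normal form for vacillatory learners (Theorem 6) and the poisoning procedure that goes with it (Lemma 7).

**Definition 3.** A *segment* $C$ is given by a finite set $D$, its *core*, and a c.e. family of finite sets, its *warnings*. It consists of all $X\subseteq\mathbb N$ which include $D$ and include no warning. We define $C^t\supseteq C$ in the same way, using only the warnings enumerated within $t$ steps.

For finite $E$, the relation $E\in C^t$ is decidable. Enumerating the warning $\emptyset$ makes a segment empty.

**Lemma 4.** Let $C$ be a segment with core $D$, and let $X\subseteq\mathbb N$.

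1. If $X\in C$ and $D\subseteq Y\subseteq X$, then $Y\in C$.
2. There is $k$ such that, whenever $X{\restriction}k\subseteq Y\subseteq X$ and $t\ge k$, the statements $X\in C$, $Y\in C$ and $Y\in C^t$ are equivalent.

*Proof.* Part 1 is immediate. For part 2, take $k$ above all elements of $D$. If $X$ includes a warning, fix one, and take $k$ also above its elements and the time at which it is enumerated. ∎

A *pair* is a tuple $(\sigma,S)$ consisting of a finite sequence and a finite nonempty set of indices. We fix an effective numbering of all pairs. For a total learner $h$, let
$$B_h(\sigma,S)=\{X\mid \mathrm{content}(\sigma)\subseteq X\ \wedge\ \forall\tau\in\mathrm{Seq}(X):h(\sigma\diamond\tau)\in S\}.$$
This is a segment with core $\mathrm{content}(\sigma)$. Its warnings are the sets $\mathrm{content}(\tau)$ with $h(\sigma\diamond\tau)\notin S$. Running $h$ on a text which starts with $\sigma$ shows that
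$$h\text{ }\mathbf{Fex}^a_b\text{-learns }L\in B_h(\sigma,S)\quad\Longrightarrow\quad W_v=^aL\text{ for some conjecture }v\in S\text{ of }h.\tag{1}$$

These segments may overlap, and the errors of a conjecture may take it out of its segment. The normal form removes both defects.

**Definition 5.** A *segmentation* consists of pairwise disjoint, possibly empty segments $C_n$ with cores $D_n$, and finite nonempty sets $S_n$ of indices, all given uniformly in $n\in\mathbb N$. With $U_n=\bigcup_{v\in S_n}W_v$, we require that $D_n\subseteq W_v$ for all $v\in S_n$, and that
$$X\in C_n\ \Longrightarrow\ X\cup U_n\in C_n.\tag{2}$$

**Theorem 6.** Suppose that $a$ is finite or $b=1$. From a total learner $h$ one can compute a segmentation with $|S_n|\le b$ for all $n$ and the following property. For each $L$ that $h$ $\mathbf{Fex}^a_b$-learns, there are $n$ and $v\in S_n$ with $L\in C_n$ and $W_v=^aL$.

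*Proof.* Let $(\sigma_i,P_i)_{i\in\mathbb N}$ list the pairs with $|P_i|\le b$, and put $B_i=B_h(\sigma_i,P_i)$. We first work with an oracle for the halting problem and remove it at the end.

For a binary string $\pi$ of length $k$, let $D_\pi=\{x<k\mid\pi(x)=1\}$. Write $\pi\prec X$ if $X{\restriction}k=D_\pi$, and let $e[\pi]$ be an index for $D_\pi\cup(W_e\setminus[0,k))$. Let $i(\pi)$ be the least $i\le k$ with $D_\pi\in B_i$, and put
$$Q_\pi=\{e[\pi]\mid e\in P_{i(\pi)}\wedge W_e{\restriction}k=^aD_\pi\},\qquad V_\pi=\bigcup_{v\in Q_\pi}W_v.$$
If $i(\pi)$ does not exist, put $Q_\pi=\emptyset$. Whenever $Q_\pi\ne\emptyset$, let
$$Z_\pi=\{X\mid\pi\prec X\ \wedge\ X\cup V_\pi\in B_{i(\pi)}\}.$$
Since $D_\pi$ includes the core of $B_{i(\pi)}$, this is a segment with core $D_\pi$. Its warnings are the sets $\{x\}$ with $x<k$ and $\pi(x)=0$, and the finite sets $F$ such that $F\cup V_\pi$ includes a warning of $B_{i(\pi)}$. As $V_\pi{\restriction}k=D_\pi$, we have $X\cup V_\pi\in Z_\pi$ for all $X\in Z_\pi$.

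By recursion on length, call $\pi$ *admissible* if $Q_\pi\neq\emptyset$ and $D_\pi\notin Z_\rho$ for every admissible proper prefix $\rho$ of $\pi$.

*Claim 1.* The segments $Z_\pi$ with $\pi$ admissible are pairwise disjoint.

*Proof of Claim 1.* Suppose that $X\in Z_\rho\cap Z_\pi$ for distinct admissible strings. Then one of them, say $\rho$, is a proper prefix of the other. From $D_\rho\subseteq D_\pi\subseteq X$ and Lemma 4(1) we get $D_\pi\in Z_\rho$, a contradiction. □

*Claim 2.* If $h$ $\mathbf{Fex}^a_b$-learns $L$, then there are an admissible $\pi$ and $v\in Q_\pi$ with $L\in Z_\pi$ and $W_v=^aL$.

*Proof of Claim 2.* By Lemma 2(1), there is a least $i$ with $L\in B_i$. By Lemma 4(2), $i(\pi)=i$ for all sufficiently long $\pi\prec L$.

Consider $e\in P_i$. If $W_e=^aL$, then $e[\pi]\in Q_\pi$ and $W_{e[\pi]}=L$ for all sufficiently long $\pi\prec L$. By (1), at least one $e$ is of this kind. If some $e\in P_i$ is not, then $b\ne1$, so $a$ is finite. Such an $e$ fails the test $W_e{\restriction}|\pi|=^aD_\pi$ for all sufficiently long $\pi\prec L$. Hence $Q_\pi\neq\emptyset$, $V_\pi=L$ and $L\in Z_\pi$ for all sufficiently long $\pi\prec L$.

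Suppose that $L\notin Z_\rho$ for every admissible $\rho\prec L$. By the last paragraph, there are only finitely many such $\rho$. By Lemma 4(2), for sufficiently long $\pi\prec L$ the set $D_\pi$ lies in none of their segments. Then $\pi$ is admissible and $L\in Z_\pi$, a contradiction.

So $L\in Z_\pi$ for some admissible $\pi$. Lemma 4(1) gives $L\in B_{i(\pi)}$, and (1) gives $e\in P_{i(\pi)}$ with $W_e=^aL$. Since $\pi\prec L$, we have $e[\pi]\in Q_\pi$ and $W_{e[\pi]}=^aL$. □

Let $\alpha(\pi)=(i(\pi),Q_\pi)$ if $\pi$ is admissible, and $\alpha(\pi)=\bot$ otherwise. This total function is computable from the halting problem, uniformly in $h$. The Limit Lemma gives a computable approximation $\alpha(\pi,s)$, again uniformly. We may assume that each of its values other than $\bot$ has the form $(i,Q)$ with $\emptyset\ne Q\subseteq\{e[\pi]\mid e\in P_i\}$.

Let $n=\langle\pi,s\rangle$. Suppose that $\alpha(\pi,s)=(i,Q)$, and that either $s=0$ or $\alpha(\pi,s-1)\neq(i,Q)$. Put $D_n=D_\pi$ and $S_n=Q$. Give $C_n$ the warnings described for $Z_\pi$, with $(i,Q)$ in place of $(i(\pi),Q_\pi)$. Add the warning $\emptyset$ if the approximation at $\pi$ changes after stage $s$. For all other $n$, let $C_n$ be empty, with $D_n=\emptyset$ and $S_n=\{\mathrm{ind}(\emptyset)\}$.

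For each admissible $\pi$, exactly one $n$ corresponds to the stage at which the approximation settles. This $n$ has $C_n=Z_\pi$ and $S_n=Q_\pi$. All remaining segments are empty, so the theorem follows from the two claims. ∎

The next lemma lets a learner conjecture on the assumption that a finite set $E$ belongs to $C_n$. If the assumption is false, the conjecture is poisoned.

**Lemma 7.** From a segmentation one can compute a total computable function $p$ and a c.e. family $\mathcal F$ of finite sets, with $\emptyset\in\mathcal F$, such that the following hold for all $n$, $y$ and finite $E\supseteq D_n$.

1. If $E\in C_n$, then $W_{p(n,E,y)}=E\cup(W_y\cap U_n)$, and this set belongs to $C_n$.
2. If $E\notin C_n$, then $W_{p(n,E,y)}\in\mathcal F$.
3. Each segment $C_m$ contains only finitely many members of $\mathcal F$.

*Proof.* Put $\emptyset$ into $\mathcal F$, and let $p(n,E,y)=\mathrm{ind}(\emptyset)$ if $D_n\not\subseteq E$. Otherwise let $j=\langle n,E,y\rangle$ and
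$$Y=E\cup(W_y\cap U_n),\qquad Y_t=E\cup(W_y^t\cap U_n^t).$$
Starting from the empty set, the program $p(n,E,y)$ does the following for $t=0,1,\dots$

- If $E\notin C_n^t$, it stops forever. The finite set enumerated so far is put into $\mathcal F$.
- Otherwise, if $Y_t\notin C_m^t$ for all $m\le j$ with $m\ne n$, it enumerates the elements of $Y_t$.

Suppose that $E\in C_n$. Then the program never stops, and $Y\in C_n$ by (2) and Lemma 4(1). The segments are disjoint, so by Lemma 4(2) the second test succeeds for almost all $t$. This proves 1. If $E\notin C_n$, the program eventually stops, which proves 2.

For 3, let $F\ne\emptyset$ be put into $\mathcal F$ by program $j=\langle n,E,y\rangle$. Then $F=Y_t$ for some $t$ at which the second test succeeded. Hence $F\notin C_m$ for all $m\le j$ with $m\ne n$. Moreover, $D_n\subseteq E$ and $E\notin C_n$, so $E$ includes a warning of $C_n$. As $E\subseteq F$, also $F\notin C_n$. Thus $F\in C_m$ implies $j<m$, and $C_m$ contains at most $m+1$ members of $\mathcal F$. ∎

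## 4 Explanatory and Vacillatory Learning

We can now answer the question of Jain, Stephan and Ye, which concerns the case $a=0$ of the following theorem.

**Theorem 8.** Suppose that $a$ is finite or $b=1$. From $e$ one can compute a total $\mathbf{Fex}^a_b$-prudent learner $h'$ which $\mathbf{Fex}^a_b$-learns every language that $\varphi_e$ does. In particular,
$$[\mathbf{Prud\,Fex}^a_b]=[\mathbf{Fex}^a_b].$$
If $b=1$, then $h'$ learns each of its conjectured languages without errors.

*Proof.* Apply Theorem 6 to $h_e$, and then apply Lemma 7. On input $\sigma$, with $E=\mathrm{content}(\sigma)$ and $t=|\sigma|$, the learner $h'$ acts as follows.

1. If $E$ is enumerated into $\mathcal F$ within $t$ steps, output $\mathrm{ind}(E)$.
2. Otherwise, find the least $n\le t$ with $E\in C_n^t$. If there is none, output $\mathrm{ind}(\emptyset)$.
3. If $n$ was found, let $\ell(v)$ for $v\in S_n$ be the largest $k\le t$ with $W_v^t{\restriction}k=^aE{\restriction}k$. Take the least $v$ maximizing $\ell(v)$, and output $p(n,D_n,v)$.

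Let
$$\mathcal K=\mathcal F\cup\{X\mid\exists n\,\exists v\in S_n:X\in C_n\wedge X=^aW_v\}.$$
By Theorem 6, $\mathcal K$ contains every language learned by $\varphi_e$. It also contains every language conjectured by $h'$. Indeed, by Lemma 7, the output of step 3 describes either a member of $\mathcal F$ or the set $W_v$, and in the latter case $W_v\in C_n$. It therefore suffices to show that $h'$ learns $\mathcal K$.

Members of $\mathcal F$ are learned by step 1. Fix a text for $X\in\mathcal K\setminus\mathcal F$, and let $C_n$ be the segment containing $X$. Eventually the data set $E$ belongs to $C_n$ and differs from each of the finitely many members of $\mathcal F\cap C_n$. From then on, step 1 does not apply. By disjointness and Lemma 4(2), step 2 eventually always finds $n$.

For $v\in S_n$, the value $\ell(v)$ tends to infinity if $W_v=^aX$. If $a$ is finite, it is bounded for all other $v$. If $a=*$, then $S_n$ is a singleton. In both cases, step 3 eventually selects only indices $v$ with $W_v=^aX$. Since $X\in C_n$, we have $D_n\in C_n$ and thus $W_{p(n,D_n,v)}=W_v$. There are at most $b$ indices $p(n,D_n,v)$ with $v\in S_n$, so $h'$ $\mathbf{Fex}^a_b$-learns $X$.

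Finally, let $b=1$. A conjectured language outside $\mathcal F$ has the form $W_v\in C_n$ with $S_n=\{v\}$. On its texts, $h'$ converges to $p(n,D_n,v)$, which is an index for exactly $W_v$. ∎

In all remaining vacillatory cases, a prudent learner need not exist. We give each opponent a column of its own and use least missing elements, as Beros [Ber13] does for a different separation. The idea is to give the target an ID which none of the opponent's final conjectures has.

**Theorem 9.** We have
$$[\mathbf{Fex}^*_2]\not\subseteq[\mathbf{Prud\,Fex}^*_*].$$

*Proof.* Let $N_e=\{\langle e,x\rangle\mid x\in\mathbb N\}$ be the $e$-th column. Let $\mathrm{id}_e(X)$ be the least $x$ with $\langle e,x\rangle\notin X$, or $\infty$ if there is none. Call $e$ *stable* if $N_e\in B_{h_e}(\sigma,S)$ for some pair $(\sigma,S)$.

Let $q(e,t)$ be the least number below $t$ of a pair with $N_e\in B_{h_e}(\sigma,S)^t$, and let $q(e,t)=t$ if there is none. This function is computable. If $e$ is stable, it converges to the number of the least pair witnessing stability. Otherwise it tends to infinity. Hence the uniformly c.e. set
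$$A_e=\{\langle e,x\rangle\mid\exists t:x<q(e,t)\}$$
is finite if $e$ is stable, and equals $N_e$ otherwise.

For stable $e$ with least witness $(\sigma,S)$, let $x_e$ be the least $x$ such that
$$\langle e,x\rangle\notin\mathrm{content}(\sigma)\quad\text{and}\quad\forall v\in S:\mathrm{id}_e(W_v)\ne x.$$
For arbitrary $e$, define $x(e,t)$ in the same way from pair number $q(e,t)$ and the sets $W_v^t$. Whether $\mathrm{id}_e(X)=x$ depends only on the membership of $\langle e,0\rangle,\dots,\langle e,x\rangle$ in $X$. Thus $x(e,t)$ converges to $x_e$ if $e$ is stable.

Let $\mathcal L$ consist of the following languages:

- all finite sets which meet at least two columns;
- for each $e$ which is not stable, the set $N_e$;
- for each stable $e$, the set $L_e=N_e\setminus\{\langle e,x_e\rangle\}$ and all nonempty finite $D\subseteq N_e$ with $\mathrm{id}_e(D)\ne x_e$.

We describe a learner for $\mathcal L$ on data $E$ at time $t$. If $E$ is empty or meets two columns, it outputs $\mathrm{ind}(\emptyset)$. If $\emptyset\ne E\subseteq N_e$, it outputs a fixed index for $N_e$ when $\mathrm{id}_e(E)=x(e,t)$, and a fixed index for $A_e$ otherwise. If $e$ is not stable, both indices describe $N_e$. On $L_e$, the learner converges to the index for $N_e$. On each finite member of $\mathcal L$, it converges to an index for a finite set. Hence $\mathcal L\in[\mathbf{Fex}^*_2]$.

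Suppose that $\varphi_e$ is a prudent $\mathbf{Fex}^*_*$-learner for $\mathcal L$. If $e$ were not stable, then $h_e$ would learn $N_e$, and Lemma 2(1) would make $e$ stable. So $e$ is stable, with least witness $(\sigma,S)$. As $\mathrm{content}(\sigma)\subseteq L_e\subseteq N_e$, we have $L_e\in B_{h_e}(\sigma,S)$. By (1), $h_e$ has a conjecture $v\in S$ with $W_v=^*L_e$. This set is infinite, and $h_e$ learns it by prudence.

We find a finite $G_0\subseteq W_v$ such that all finite $D$ with $G_0\subseteq D\subseteq W_v$ belong to $\mathcal L$. If $W_v\not\subseteq N_e$, take two elements of $W_v$ from different columns. Otherwise, take a nonempty $G_0$ which includes $W_v\cap\{\langle e,x\rangle\mid x\le x_e\}$. This works because $\mathrm{id}_e(W_v)\ne x_e$. In both cases $h_e$ learns $G\cup G_0$ for every finite $G\subseteq W_v$, contradicting Lemma 2(2). ∎

## 5 Behaviorally Correct Learning

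We first show that the theorem of [JSY09] fails once a single error is permitted. A diagonalization in the style of Case and Smith [CS83] forces the opponent to include a false element in an infinite conjecture. The class is built so that no such conjecture can be learned.

**Theorem 10.** We have
$$[\mathbf{Bc}^1]\not\subseteq[\mathbf{Prud\,Bc}^*].$$

*Proof.* For each $e$ we build sequences $\sigma_0,\sigma_1,\dots$ in stages, where $\sigma_0$ is empty. Let $T_{e,s}$ be the sequence $\langle e,s,0\rangle,\langle e,s,1\rangle,\dots$

Stage $s$ runs through rounds $t=1,2,\dots$ In round $t$, it looks for $m\le x<t$ with
$$\langle e,s,x\rangle\in W^t_{h_e(\sigma_s\diamond T_{e,s}[m])}.$$
At the first success, it declares $z_{e,s}=\langle e,s,x\rangle$ *forbidden*. It forms $\sigma_{s+1}$ by appending to $\sigma_s$ all $\langle e,s,y\rangle$ with $y\le t$ and $y\ne x$, in order of increasing $y$, and then ends. Note that $\sigma_s\diamond T_{e,s}[m]$ is a proper prefix of $\sigma_{s+1}$.

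If every stage ends, let $L_e=\bigcup_s\mathrm{content}(\sigma_s)$. If stage $s$ starts and never ends, let $L_e=\mathrm{content}(\sigma_s\diamond T_{e,s})$. In both cases, $L_e$ is infinite and contains no forbidden number. Let $\mathcal L$ consist of all $L_e$ and all finite sets containing a forbidden number.

Let $K_{e,s}$ be the uniformly c.e. set consisting of the contents of all sequences $\sigma_r$ built for $e$, together with all $\langle e,s,y\rangle$ such that stage $s$ reaches a round $t\ge y$. If stage $s$ starts and never ends, then $K_{e,s}=L_e$. If every stage ends, then $K_{e,s}=L_e\cup\{z_{e,s}\}$ for every $s$.

The forbidden numbers form a c.e. set. On data $E$ at time $t$, output $\mathrm{ind}(E)$ if $E$ is empty or contains a number found to be forbidden within $t$ steps. Otherwise, output an index for $K_{e,s}$, where $(e,s)$ is lexicographically largest such that some $\langle e,s,y\rangle$ is in $E$. By the last paragraph, this learner $\mathbf{Bc}^1$-learns $\mathcal L$.

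Suppose that $\varphi_e$ is a prudent $\mathbf{Bc}^*$-learner for $\mathcal L$. If stage $s$ starts and never ends, then for each $m$ the conjecture of $h_e$ on $\sigma_s\diamond T_{e,s}[m]$ omits all $\langle e,s,x\rangle$ with $x\ge m$. Then $h_e$ fails on $L_e$. So every stage ends, and $\bigcup_s\sigma_s$ is a text for $L_e$.

At infinitely many positions of this text, the conjecture of $h_e$ contains a forbidden number. One of these conjectures describes a finite variant $V$ of $L_e$. The set $V$ is infinite, and $h_e$ learns it by prudence. If $z\in V$ is forbidden, then $h_e$ also learns $G\cup\{z\}$ for every finite $G\subseteq V$. This contradicts Lemma 2(2). ∎

Next we show that every inclusion of a vacillatory criterion in a behaviorally correct one can be witnessed by prudent learners. For finite error bounds, we combine Lemma 7 with the error-halving argument of Case and Lynes [CL82].

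**Theorem 11.** For all $a\in\mathbb N$,
$$[\mathbf{Fex}^{2a}_*]\subseteq[\mathbf{Prud\,Bc}^a].$$

*Proof.* Apply Theorem 6 and Lemma 7 to a total $\mathbf{Fex}^{2a}_*$-learner. Call two sets *close* if each has at most $2a$ elements outside the other. Let $\mathcal K$ consist of $\mathcal F$ and all $X$ such that, for some $n$ and $v\in S_n$, we have $X\in C_n$ and $X$ is close to $W_v$. Then $\mathcal K$ includes the given class.

Define $h'$ as in Theorem 8, with step 3 replaced as follows. Let $\ell(v)$ be the largest $k\le t$ such that $W_v^t{\restriction}k$ and $E{\restriction}k$ are close, and take the least $v\in S_n$ maximizing $\ell(v)$. Let $R$ consist of the $a$ least elements of $W_v^t\setminus E$, or all of them if there are fewer. Put $E'=D_n\cup(E{\restriction}\ell(v))$, and output $p(n,E',y)$ for an index $y$ of $W_v\setminus R$.

By Lemma 7, this output describes either a member of $\mathcal F$ or the set $Y=E'\cup(W_v\setminus R)$, and in the latter case $Y\in C_n$. We have $|W_v\setminus Y|\le a$. Since $D_n\subseteq W_v$, the definition of $\ell(v)$ gives $|Y\setminus W_v|\le2a$. Thus all conjectured languages lie in $\mathcal K$.

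It remains to show that $h'$ learns each $X\in\mathcal K\setminus\mathcal F$. As in Theorem 8, on a text for $X$ the learner eventually always reaches step 3 with $X\in C_n$, and selects only indices $v$ with $W_v$ close to $X$. For these indices, $\ell(v)$ tends to infinity. So eventually $E'\in C_n$ and $X\setminus W_v\subseteq E'\subseteq X$, and the conjectured set is $Y$.

Let $\Delta=W_v\setminus X$ and $d=|\Delta|\le2a$. Eventually the $d$ least elements of $W_v^t\setminus E$ are exactly those of $\Delta$. If $d\ge a$, then $R\subseteq\Delta$, and $Y$ has $d-a\le a$ errors. If $d<a$, then $\Delta\subseteq R$, and $Y$ has at most $a-d$ errors. As $S_n$ is finite, $h'$ $\mathbf{Bc}^a$-learns $X$. ∎

Theorem 6 is not available for $\mathbf{Fex}^*_*$. Here we poison conjectures according to a $\Pi^0_2$ condition, so that the poisoned sets can no longer be listed directly. A second priority rule allows us to learn them anyway.

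**Theorem 12.** We have
$$[\mathbf{Fex}^*_*]\subseteq[\mathbf{Prud\,Bc}^*].$$

*Proof.* Let $h$ be a total learner. A pair $(\sigma',S')$ *refines* $(\sigma,S)$ if $\sigma'$ extends $\sigma$ and $S'\subsetneq S$.

The *chain* of a set $X$ starts with the least pair such that $X\in B_h(\sigma,S)$, and is empty if there is none. It continues, for as long as possible, with the least refinement of the preceding pair whose segment contains $X$. Every chain is finite. The *$t$-chain* of a finite set is defined in the same way, using only pairs with numbers at most $t$ and the approximations $B_h(\sigma,S)^t$. It is computable.

Call $X$ *$k$-safe* if its chain has a nonempty initial part $\gamma$ such that all pairs in $\gamma$ have numbers at most $k$, and the last pair $(\sigma,S)$ of $\gamma$ satisfies
$$\forall v\in S:\ W_v\setminus[0,k)=X\setminus[0,k).$$
The same $\gamma$ then witnesses $k'$-safety for all $k'\ge k$. Call $X$ *safe* if it is $k$-safe for some $k$.

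The predicate "$W_y$ is $k$-safe" is $\Pi^0_2$ in $y$ and $k$. Indeed, there are only finitely many candidates for $\gamma$. For each of them, being an initial part of the chain of $W_y$ is a Boolean combination of $\Sigma^0_1$ statements, and the displayed condition is $\Pi^0_2$.

*Claim 1.* Every language $L$ which $h$ $\mathbf{Fex}^*_*$-learns is safe.

*Proof of Claim 1.* By Lemma 2(1), the chain of $L$ is nonempty. Let $(\sigma,S)$ be its last pair. The same lemma gives an extension $\sigma'$ of $\sigma$ and a finite set $S'$ of indices for finite variants of $L$, with $L\in B_h(\sigma',S')$. Then $S\cap S'\neq\emptyset$ and $L\in B_h(\sigma',S\cap S')$. Since the chain does not continue, $S\subseteq S'$. So $L$ is $k$-safe for all large $k$. □

For $E\subseteq[0,t)$, let
$$Y(E,t)=E\cup(W_v\setminus[0,t)),$$
where $v$ is the least index in the last pair of the $t$-chain of $E$. If that chain is empty, let $Y(E,t)=E$.

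*Claim 2.* For every safe $X$ there is $k$ such that, whenever $t\ge k$ and $X{\restriction}k\subseteq E\subseteq X{\restriction}t$, the set $Y(E,t)$ equals $E\cup(X\setminus[0,t))$ and is $t$-safe.

*Proof of Claim 2.* Let $\gamma$, with last pair $(\sigma,S)$, witness that $X$ is $k_0$-safe. Choose $k\ge k_0$ as in Lemma 4(2), simultaneously for the segments of all pairs with numbers at most $k_0$. Then the $t$-chain of $E$ starts with $\gamma$. The selected index $v$ therefore belongs to $S$, which gives the stated equality. In particular, $X{\restriction}k\subseteq Y(E,t)\subseteq X$. So the chain of $Y(E,t)$ also starts with $\gamma$, and $\gamma$ witnesses that this set is $t$-safe. □

By the normal form for $\Pi^0_2$ predicates, there are uniformly decidable sets $A(E,t)$ such that $A(E,t)$ is infinite iff $Y(E,t)$ is $t$-safe. By recursion on $t$, we enumerate sets $H(E,t)=\bigcup_sH_s(E,t)$ for all $E\subseteq[0,t)$.

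Put $H_s(E,t)=E$ for $s\le t$. We *release* $(E,t)$ at the first stage $s\ge t$, if any, such that
$$H_s(E',t')\ne E\quad\text{for all }t'<t\text{ and all }E'\subseteq[0,t').$$
If $(E,t)$ has been released by stage $s$ and $s\in A(E,t)$, let $H_{s+1}(E,t)=H_s(E,t)\cup Y(E,t)^s$. Otherwise add nothing. The following properties hold.

1. We have $E\subseteq H(E,t)\subseteq Y(E,t)$, and hence $H(E,t){\restriction}t=E$.
2. If $(E,t)$ is released and $Y(E,t)$ is $t$-safe, then $H(E,t)=Y(E,t)$. In every other case, $H(E,t)$ is finite.
3. If $(E,t)$ is never released, then $H(E,t)=E=H(E',t')$ for some $E'$ and some $t'<t$.

For property 3, note that one of the finitely many $(E',t')$ with $t'<t$ has $H_s(E',t')=E$ for infinitely many $s$, and that these approximations only grow.

Let $h'(\sigma)$ be an index for $H(\mathrm{content}(\sigma),t)$, where $t$ is the least number above $|\sigma|$ and above all elements of $\mathrm{content}(\sigma)$. By Claim 1 and property 2, it suffices to show that $h'$ learns all finite sets of the form $H(E',t')$ and all safe sets.

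*Case 1:* $X=H(E',t')$ is finite. For all large $t$, we have $H_s(E',t')=X$ at every stage $s\ge t$. Then $(X,t)$ is never released, and $H(X,t)=X$. So $h'$ learns $X$.

*Case 2:* $X$ is finite and safe. For all large $t$, Claim 2 gives $Y(X,t)=X$, and property 1 gives $H(X,t)=X$.

*Case 3:* $X$ is infinite and safe. Take $k$ from Claim 2. Let $\mathcal G$ be the family of finite sets $F$ of the form $H(E,t)$ with $X{\restriction}k\subseteq F\subseteq X$. We show that $\mathcal G$ is finite.

Write $F\in\mathcal G$ as $H(E,t)$ with $t$ minimal, and suppose that $t\ge k$. By property 1, $X{\restriction}k\subseteq E\subseteq X{\restriction}t$. By Claim 2, $Y(E,t)$ is infinite and $t$-safe. As $F$ is finite, property 2 shows that $(E,t)$ is never released. Now property 3 contradicts the minimality of $t$. Hence $t<k$, which leaves only finitely many possibilities for $F$.

On a text for $X$, the arguments $(E,t)$ used by $h'$ eventually satisfy $t\ge k$, $X{\restriction}k\subseteq E\subseteq X{\restriction}t$ and $E\notin\mathcal G$. By property 3, each such $(E,t)$ is released. By Claim 2 and property 2, the conjectured set is then $E\cup(X\setminus[0,t))$, a finite variant of $X$. ∎

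## 6 The Map

Together with Theorem 1, our results decide every inclusion between two criteria, each taken with or without prudence.

**Corollary 13.** Let $I$ and $J$ be criteria.

1. We have $[I]\subseteq[\mathbf{Prud}\,J]$ iff $[I]\subseteq[J]$ and neither of the following holds:
   - $I=\mathbf{Bc}^a$ with $a\ge1$;
   - $I=\mathbf{Fex}^*_b$ with $b\ge2$, and $J$ is of the form $\mathbf{Fex}^c_d$.
2. The inclusions $[I]\subseteq[J]$, $[\mathbf{Prud}\,I]\subseteq[\mathbf{Prud}\,J]$ and $[\mathbf{Prud}\,I]\subseteq[J]$ are equivalent.

*Proof.* A prudent learner stays prudent when its error bound or vacillation bound is increased, and when its criterion is replaced by $\mathbf{Bc}^*$.

In part 1, the conditions are therefore necessary by Theorems 9 and 10. For sufficiency, we go through the inclusions in Theorem 1. The case $I=\mathbf{Bc}^0$ is Theorem 1(4). If both criteria are vacillatory, use Theorem 8. If $I$ is vacillatory and $J=\mathbf{Bc}^c$, use Theorem 11 for finite $c$ and Theorem 12 for $c=*$.

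For part 2, suppose that $[I]\subseteq[J]$. Either $J$ arises from $I$ by weakly increasing bounds, or $I$ is vacillatory and $J$ is behaviorally correct, so that part 1 applies. In both cases $[\mathbf{Prud}\,I]\subseteq[\mathbf{Prud}\,J]$, which in turn implies $[\mathbf{Prud}\,I]\subseteq[J]$.

Finally, suppose that $[\mathbf{Prud}\,I]\subseteq[J]$. If $I=\mathbf{Fex}^a_b$, then by part 1 both $[\mathbf{Fex}^a_1]$ and $[\mathbf{Fex}^0_b]$ are included in $[\mathbf{Prud}\,I]$, and hence in $[J]$. If $I=\mathbf{Bc}^a$, the same holds for $[\mathbf{Bc}^0]$ and $[\mathbf{Fex}^{2a}_1]$. In either case, Theorem 1 gives $[I]\subseteq[J]$. ∎
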